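# Learning large-margin halfspaces with convex proxies and more random noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio proved that minimizing a regularized convex proxy for misclassification error cannot learn $\gamma$-margin halfspaces to accuracy $1-\varepsilon$ once the malicious noise rate exceeds $\Theta(\varepsilon\gamma)$. We ask what remains of this barrier when the margin is again fixed in advance, but labels are flipped at random at an unknown rate. We give one convex proxy and one regularizer that together tolerate every rate below $1/2$, in polynomial time and from polynomially many examples.

The regularizer is $\|\mathbf v\|^p$ with $p$ barely larger than 1, and we show that some such choice is necessary. In the plane, with $m\ge \mathrm{poly}(1/\varepsilon,1/\gamma)$ examples and $1<p\le 2$, the best convex proxy tolerates all rates up to $\Theta(\min\{1,\ \varepsilon\gamma\log m/(p-1)\})$. With ridge regularization or with none, the $\varepsilon\gamma$ barrier therefore holds even for random noise, up to a logarithmic factor.

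## 1 Introduction

Support vector machines, logistic regression and many boosting algorithms fit a halfspace by minimizing a convex stand-in for the number of mistakes. How much noise this approach can withstand is a basic question in learning theory.

We study this question for *random classification noise of unknown rate*. A *$\gamma$-margin source* consists of a target $f(\mathbf x)=\mathrm{sign}(\mathbf w\cdot\mathbf x)$ with $\|\mathbf w\|_2=1$, and a distribution $\mathcal D$ on the unit ball of $\mathbf R^n$ whose points all satisfy $|\mathbf w\cdot\mathbf x|\ge\gamma$. The learner receives $m$ independent examples $(\mathbf x_i,y_i)$. Each $\mathbf x_i$ is drawn from $\mathcal D$, and its label $f(\mathbf x_i)$ is flipped independently with probability $\eta<1/2$. The learner knows $\varepsilon$ and $\gamma$ but not $\eta$. It *succeeds* if, with probability at least $9/10$, it outputs a vector $\mathbf v$ with $\Pr_{\mathbf x\sim\mathcal D}[\mathrm{sign}(\mathbf v\cdot\mathbf x)\ne f(\mathbf x)]\le\varepsilon$. Throughout, $\varepsilon,\gamma\in(0,1/8]$, $\mathrm{sign}(0)=1$, $\log$ is to base 2, and
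$$\rho:=1-2\eta .$$

Following Long and Servedio [14], a *convex misclassification proxy* is a nonnegative, convex, nonincreasing, differentiable function $\phi$ with $\phi'(0)<0$. A *$(\phi,\psi)$-minimizer* outputs a minimizer of
$$\psi(\mathbf v)+\sum_{i=1}^m\phi(y_i\,\mathbf v\cdot\mathbf x_i)$$
if there is one. Both $\phi$ and the regularizer $\psi$ are fixed before the data are seen.

Two negative results are known for such algorithms. If $\phi$ and $\eta>0$ are chosen first, then random noise defeats unregularized minimization for some sufficiently small margin [13]. If the margin is chosen first, then *malicious* noise of rate $16\varepsilon\gamma$, which replaces examples by arbitrary labeled points of the unit ball, defeats every $\phi$ with every componentwise regularizer [14]. Long and Servedio point out that the first result does not yield the second, because the quantifiers come in a different order.

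This leaves a case open. *If the margin is chosen first, how much random noise can a $(\phi,\psi)$-minimizer tolerate?*

**Our results.** The answer is decided by the regularizer, which makes no difference to the malicious noise bound. Our first main result is:

**Theorem 1** *Let $\kappa=\varepsilon\gamma/400$. There is a convex misclassification proxy $\phi$, depending only on $\kappa$, with the following property. Fix $p\in[1+\kappa,2]$, and put $\beta=(p-1)/\kappa$ and $\psi(\mathbf v)=\frac{m\kappa}{p}\|\mathbf v\|_2^p$. For every $\eta<1/2$, the $(\phi,\psi)$-minimizer succeeds on every $\gamma$-margin source in each of the following cases, where $C$ is a universal constant.*

*(a) $m\ge C\log(1/\varepsilon)\left((\kappa\rho^\beta)^{-2}+n/\varepsilon\right)$. Here the sample may also contain malicious noise at rate up to $\kappa\rho^\beta/240$.*

*(b) $m\ge C\log(1/\varepsilon)\,(\kappa\rho^\beta)^{-2}$ and $\eta\ge1/4$.*

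*The same holds for the componentwise regularizer $\frac{m\kappa}{p}\sum_j|v_j|^p$ if $\kappa=\varepsilon\gamma/(400\sqrt n)$.*

The main case is $p=1+\kappa$, where $\beta=1$. A single convex program then handles all noise rates with polynomially many examples. With the Euclidean regularizer and $\rho$ bounded below, it also tolerates malicious noise of the order $\varepsilon\gamma$ at which [14] places the limit.

The condition $\eta\ge1/4$ in (b) can always be arranged by flipping each label with probability $1/4$, which halves $\rho$. Thus $O(\log(1/\varepsilon)/(\varepsilon\gamma\rho)^2)$ examples suffice in any dimension.

For $p=2$ and constant $\eta$, the bounds of Theorem 1 are exponential in $1/(\varepsilon\gamma)$. Our second main result says that no other proxy avoids this.

**Informal paraphrase of Theorem 2** *Unless the regularizer is close to linear across many scales, the noise rates that a $(\phi,\psi)$-minimizer tolerates with $m$ examples form a set of measure $O(\varepsilon\gamma\log m)$, even when $n=2$. For the $p$th power of the $2$-norm or the $p$-norm, with $1<p\le2$, the measure is $O(\varepsilon\gamma\log m/(p-1))$.*

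**Our approach.** Our proxy has derivative $s(u)-1$, where $s(u)=\mathrm{sign}(u)|u|^\kappa$ on $[-1,1]$. Averaged over the noise, a point with margin $u$ pulls on the hypothesis with strength $\rho-s(u)$. The function $s$ varies so slowly that this pull nearly vanishes on a wide range of positive margins around $R=\rho^{1/\kappa}$. On misclassified points it is at least $\rho$. The minimizer finds the scale $R$ by itself, so the size of its margins plays the role of an estimate of the noise rate.

At scale $R$, the slope of the regularizer should exceed the sampling error but stay below the pull of the misclassified points (Section 2, Lemma 1). Since $R$ varies exponentially with $\eta$, this calls for a nearly linear regularizer. The resulting margins may be too small for margin-based generalization bounds, so we obtain the dimension-free bound from the flipped examples instead (Section 3).

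Theorem 2 uses two three-point sources. The first shows that well-separated tolerated rates must correspond to scales that differ by a factor of two. The second contains a point so rare that it often appears once, with no flipped copy to oppose it. It shows that the scales cannot be far apart unless the regularizer is nearly linear between them.

**Related work.** Efficient algorithms for halfspaces with random noise go back to Bylander [4] and Blum *et al.* [2]. Diakonikolas *et al.* [5] learn $\gamma$-margin halfspaces from $\tilde O(1/(\varepsilon\gamma\rho)^2)$ examples, which Theorem 1(b) matches up to logarithmic factors. Our concern is whether one fixed convex proxy can do the job.

Convex losses *tuned to the noise rate* were known to work. Examples are the corrected losses of Natarajan *et al.* [20] and the leaky ReLU losses of [6, 19]. One can view our proxy as containing an approximate leaky ReLU for every rate, each at its own scale.

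The square loss [17] and the unhinged loss [23] give classifiers that are unaffected by random noise, but these classifiers need not be accurate. Long and Servedio [15] showed this for the unhinged loss, and asked for potentials that combine robustness with accuracy. Like those two losses, ours is a linear function plus an even one, a structure studied by Patrini *et al.* [22]. Mansour *et al.* [16] avoid the negative result of [13] by changing the hypothesis class.

The square-root lasso [1] is an earlier use of homogeneity to make a tuning parameter independent of the noise level, in regression. Ng [21] separated $\ell_1$ from $\ell_2$ regularization using many irrelevant features, whereas our separation holds in the plane. The idea of bounding test error through mislabeled training examples appears in Garg *et al.* [7]. Our first lower-bound source is modeled on those of [13, 14].

## 2 The basic convex proxy for Theorem 1

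Let $s(u)=\mathrm{sign}(u)\min\{1,|u|^\kappa\}$ and define
$$\phi(u)=\begin{cases}-2u& u\le-1,\\[2pt] \dfrac{\kappa+|u|^{1+\kappa}}{1+\kappa}-u& |u|\le1,\\[6pt] 0&u\ge1.\end{cases}$$
Then $\phi'=s-1$. Hence $\phi$ is a convex misclassification proxy, and it is strictly decreasing on $(-\infty,1]$.

Let $N$ be a norm with $\|\mathbf v\|_2\le N(\mathbf v)\le B\|\mathbf v\|_2$. Call $\tau:\mathbf R\to[0,\infty)$ a *penalty* if it is convex and differentiable with $\tau(0)=0$. Fix $m\ge3$ and a list $S$ of at most $m+1$ labeled points in the unit ball. (The extra example is used in Section 3.) Put
$$F_S(\mathbf v)=\frac1m\sum_{i\in S}\phi(y_i\,\mathbf v\cdot\mathbf x_i)+\tau(N(\mathbf v)).$$

Let $I\subseteq S$ be a set of examples that obey the margin condition. For $i\in I$ write $\mathbf z_i=f(\mathbf x_i)\mathbf x_i$ and $\xi_i=y_if(\mathbf x_i)$. Thus $\gamma\le\mathbf w\cdot\mathbf z_i\le1$, and $\xi_i=-1$ exactly when the label is flipped. Define
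$$R=\rho^{1/\kappa},\qquad\theta=(\rho/2)^{1/\kappa},\qquad \Delta=\frac1m\Big\|\sum_{i\in I}(\xi_i-\rho)\mathbf z_i\Big\|_2+\frac{2|S\setminus I|}{m}.$$
The main result of this section is deterministic.

**Lemma 1** *Suppose that $2\Delta\le\tau'(R)\le\kappa\rho$. If $\mathbf v$ minimizes $F_S$, then at most $4B\kappa m/\gamma$ indices $i\in I$ have $\mathbf v\cdot\mathbf z_i\le\theta$.*

### 2.1 A useful inequality

Write $t_+=\max\{t,0\}$.

**Lemma 2** *For every real $u$, we have $(\rho-s(u))\,u\le\kappa\rho R/e-R\,(s(u)-\rho)_+$.*

**Proof:** If $u\le0$, the left side is nonpositive and $(s(u)-\rho)_+=0$. If $u\ge R$, then $s(u)\ge\rho$, so the left side is at most $-R(s(u)-\rho)$. Otherwise $u=tR$ with $0<t<1$, and $s(u)=\rho t^\kappa<\rho$. In this case the left side is
$$\rho R\,t(1-t^\kappa)\le\kappa\rho R\,t\ln(1/t)\le\kappa\rho R/e.\qquad\blacksquare$$

### 2.2 Proof of Lemma 1

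Let $r=N(\mathbf v)$ and $u_i=\mathbf v\cdot\mathbf z_i$. Since $s$ is odd, the negative gradient of the first term of $F_S$ at $\mathbf v$ is
$$\mathbf G=\frac1m\sum_{i\in S}\big(y_i-s(\mathbf v\cdot\mathbf x_i)\big)\mathbf x_i=\frac1m\sum_{i\in I}(\rho-s(u_i))\,\mathbf z_i+\mathbf e,\qquad\text{where }\|\mathbf e\|_2\le\Delta .$$
Neither rescaling $\mathbf v$ nor moving it in the direction $\mathbf w$ can decrease $F_S$. Therefore
$$\mathbf G\cdot\mathbf v=r\tau'(r)\qquad\text{and}\qquad\mathbf G\cdot\mathbf w\le B\tau'(r).\tag{1}$$

Let $P=\frac1m\sum_{i\in I}(s(u_i)-\rho)_+$. The first part of (1), Lemma 2 and the bound $(m+1)/(em)\le1/2$ give
$$r\tau'(r)+RP\le\kappa\rho R/2+\Delta r.\tag{2}$$
We claim that
$$\tau'(r)\le\kappa\rho\qquad\text{and}\qquad P\le\kappa\rho/2.\tag{3}$$
If $r\le R$, then $\tau'(r)\le\tau'(R)\le\kappa\rho$, and $P=0$ because every $u_i\le R$. If $r>R$, then $\Delta\le\tau'(r)/2$, so (2) gives $r\tau'(r)/2+RP\le\kappa\rho R/2$. This implies both parts of (3).

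Now let $M$ be the number of indices $i\in I$ with $u_i\le\theta$. Each of them has $(\rho-s(u_i))\,\mathbf w\cdot\mathbf z_i\ge\gamma\rho/2$. For every other $i\in I$, this quantity is at least $-(s(u_i)-\rho)_+$. The second part of (1), together with (3) and $\Delta\le\kappa\rho/2$, yields
$$B\kappa\rho\ \ge\ \mathbf G\cdot\mathbf w\ \ge\ \frac{\gamma\rho M}{2m}-P-\Delta\ \ge\ \frac{\gamma\rho M}{2m}-\kappa\rho .$$
Hence $M\le2(B+1)\kappa m/\gamma\le4B\kappa m/\gamma$. ∎

## 3 Proof of Theorem 1: from the sample to the distribution

Take $\tau(t)=\kappa|t|^p/p$. For the Euclidean regularizer let $N=\|\cdot\|_2$ and $B=1$. For the componentwise one let $N=\|\cdot\|_p$ and $B=\sqrt n$. In both cases $F_S$ is strictly convex and tends to infinity, so it has a unique minimizer. Also, $\tau'(R)=\kappa\rho^\beta\le\kappa\rho$. Lemma 1 therefore says that
$$\Delta\le\kappa\rho^\beta/2\quad\Longrightarrow\quad\#\{i\in I:\mathbf v\cdot\mathbf z_i\le\theta\}\le\varepsilon m/100.\tag{4}$$

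Let $I$ be the set of non-malicious examples, and let $\Delta_0$ be the first term of $\Delta$. Given $I$ and the $\mathbf z_i$, the signs $\xi_i$ are independent with mean $\rho$, so $\mathbf E[\Delta_0]\le2/\sqrt m$. Changing one sign moves $\Delta_0$ by at most $2/m$. The bounded differences inequality [18] then gives $\Pr[\Delta_0>(2+t)/\sqrt m]\le e^{-t^2/4}$ for $t>0$. For a suitable $C$, in both cases of the theorem,
$$\Pr[\Delta_0>\kappa\rho^\beta/4]\le\varepsilon/100.\tag{5}$$
We will bound $\mathrm{err}_\theta(\mathbf v):=\Pr_{\mathbf x\sim\mathcal D}[f(\mathbf x)\,\mathbf v\cdot\mathbf x\le\theta]$, which is at least the error of $\mathbf v$.

**Case (a).** By Markov's inequality, with probability at least $29/30$ at most a $\kappa\rho^\beta/8$ fraction of the examples are malicious. If this holds and the event in (5) does not occur, then (4) applies and $|I|\ge m/2$.

We use the following standard fact [3, 24]. For a class of VC dimension $d$ and a sample of size at least $C'(d/\varepsilon)\log(1/\varepsilon)$, with $C'$ universal, with probability at least $29/30$ every set in the class of probability more than $\varepsilon$ contains at least an $\varepsilon/2$ fraction of the sample. The sets $\{\mathbf z:\mathbf v\cdot\mathbf z\le\theta\}$ have VC dimension at most $n+1$. Hence $\mathrm{err}_\theta(\mathbf v)\le\varepsilon$, except with probability $2/30+\varepsilon/100<1/10$.

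**Case (b).** Draw $m+1$ examples. Let $S$ be the first $m$ of them and $S'$ be all of them, and let $\mathbf v$ and $\mathbf v'$ minimize $F_S$ and $F_{S'}$. Adding the inequalities $F_S(\mathbf v)\le F_S(\mathbf v')$ and $F_{S'}(\mathbf v')\le F_{S'}(\mathbf v)$ gives
$$\phi(\xi_{m+1}\,\mathbf v'\cdot\mathbf z_{m+1})\le\phi(\xi_{m+1}\,\mathbf v\cdot\mathbf z_{m+1}).$$

Suppose that the last label is flipped and $\mathbf v\cdot\mathbf z_{m+1}\le\theta$. Then the right side is at most $\phi(-\theta)$. Since $\phi$ is strictly decreasing on $(-\infty,1]$, we get $\mathbf v'\cdot\mathbf z_{m+1}\le\theta$. In words, training on a wrong label cannot repair a mistake at that point.

The flip is independent of $\mathbf v$ and $\mathbf z_{m+1}$, so
$$\eta\,\mathbf E[\mathrm{err}_\theta(\mathbf v)]\le\Pr[\mathbf v'\cdot\mathbf z_{m+1}\le\theta]=\frac{\mathbf E\big[\#\{i\le m+1:\mathbf v'\cdot\mathbf z_i\le\theta\}\big]}{m+1}\le\frac{\varepsilon}{50}.$$
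The equality holds by symmetry, and the last step applies (4) and (5) to $S'$. Since $\eta\ge1/4$, Markov's inequality gives $\Pr[\mathrm{err}_\theta(\mathbf v)>\varepsilon]\le0.08$. This proves Theorem 1. ∎

**Running time.** Because we bounded $\mathrm{err}_\theta$, any vector within distance $\theta$ of the minimizer is also accurate. In both cases $m\ge\rho^{-2}$, so $\theta\ge(4m)^{-1/(2\kappa)}$. Comparison with $F_S(\mathbf 0)$ shows that the minimizer lies in the Euclidean ball of radius 2, and on this ball $F_S$ is $(\kappa^2/2)$-strongly convex. It therefore suffices to minimize $F_S$ to $O(\kappa^{-1}\log m)$ bits of precision. The ellipsoid method [8] does this in time $\mathrm{poly}(n,m,1/\kappa)$.

## 4 Regularizers that are far from linear have limited noise tolerance

The following definition measures the number of scales over which a penalty is roughly linear. Regularizers of its first form are exactly the componentwise regularizers of [14].

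**Definition 1** *A regularizer is* generated by *the penalty $\tau$ if it is $\sum_j\tau(v_j)$ or $\tau(\|\mathbf v\|_2)$. The* span *of $\tau$ at sample size $m$ is*
$$\Lambda=\sup\{\log(t'/t):\ 0<t\le t',\ \ 0<\tau'(t')\le m^2\tau'(t)\},$$
*with $\Lambda=0$ if there is no such pair. An algorithm* tolerates *$\eta$ if it succeeds at noise rate $\eta$ on every $\gamma$-margin source in $\mathbf R^2$.*

The zero penalty has span 0. For every $\lambda>0$ and $p>1$, the penalty $\lambda|t|^p$ has span $2\log m/(p-1)$.

**Theorem 2** *Fix $\varepsilon$, $\gamma$ and $m$. Let $\phi$ be any convex misclassification proxy, let $\psi$ be generated by a penalty of span $\Lambda$, and let $A$ be a $(\phi,\psi)$-minimizer that uses $m$ examples. Consider the rates $\eta$ that $A$ tolerates and for which $m\ge100/(\varepsilon\gamma\rho)^2$. Their values of $\ln(1/\rho)$ can be covered by intervals of total length at most*
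$$2000\,\varepsilon\gamma\,(\log m+\Lambda).$$

The same bound holds for the rates $\eta$ themselves, since $\eta$ is a $\frac12$-Lipschitz function of $\ln(1/\rho)$.

**Proof:** Let $\delta=150\varepsilon\gamma$. Every rate under consideration has $\ln(1/\rho)\le\log m$, so the theorem is trivial if $\delta>1/2$ or $\Lambda=\infty$. Assume otherwise. Scaling the objective by a positive constant changes neither its minimizers nor the span. We may therefore take it to be $\frac1m\sum_i\phi(y_i\,\mathbf v\cdot\mathbf x_i)+\psi(\mathbf v)$ with $\phi'(0)=-1$.

Let $a=-\phi'$. This function is continuous, nonnegative and nonincreasing, with $a(0)=1$. It tends to 0 at $+\infty$ because $\phi\ge0$. Define
$$b(u)=a(u)+a(-u)\ge1,\qquad s(u)=\frac{a(-u)-a(u)}{b(u)}.$$
For the proxy of Section 2 this is the same $s$ as before. In general, $s$ is continuous and nondecreasing on $[0,\infty)$, with $s(0)=0$ and limit 1. For $0<t<1$, let $\sigma(t)$ be the least $u>0$ with $s(u)=t$. Then $\sigma$ is increasing.

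Fix a rate under consideration with $\rho(1+\delta)<1$, and put
$$U_-(\rho)=\sigma(\rho(1-\delta)),\qquad U_+(\rho)=\sigma(\rho(1+\delta)).$$

We specify a source by three points $\mathbf z$ and their probabilities. Each is presented as the negative example $\mathbf x=-\mathbf z$, so $\mathbf v$ classifies it correctly exactly when $\mathbf v\cdot\mathbf z>0$. For a point $\mathbf z$ of probability $\pi$, let $\hat\pi$ be its frequency in the sample, and let $c=\frac1m\sum_{i:\mathbf z_i=\mathbf z}\xi_i$. The copies of $\mathbf z$ contribute $g(\mathbf v\cdot\mathbf z)\,\mathbf z$ to the negative gradient, where
$$g(u)=\frac1m\sum_{i:\mathbf z_i=\mathbf z}\xi_i\,a(\xi_iu)=\frac{b(u)}2\,\big(c-\hat\pi s(u)\big).$$
The function $g$ is nonincreasing, and $g(0)=c\le\hat\pi$.

Call a sample *typical* if $|\hat\pi-\pi|$ and $|c-\hat\pi\rho|$ are at most $\varepsilon\gamma\rho$ for all three points. Each of these two deviations has mean 0 and variance at most $\pi/m$. By Chebyshev's inequality, the sample is typical with probability at least $1-2/(m\varepsilon^2\gamma^2\rho^2)\ge0.98$.

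In a typical sample, a point of probability $2\varepsilon$ satisfies
$$g(u)\le3\varepsilon\rho\quad\text{for }u\ge0,\tag{6}$$
and it appears at least once with its correct label, because $\hat\pi+c>0$. A point of probability at least $3/8$ has $\hat\pi\ge1/3$. Since $(\delta/3-\varepsilon\gamma)/2>24\varepsilon\gamma$, such a point satisfies
$$g(u)\ge24\varepsilon\gamma\rho\ \text{ for }u\le U_-,\qquad g(u)\le-24\varepsilon\gamma\rho\ \text{ for }u\ge U_+.\tag{7}$$
In particular, it appears with both labels.

For either form of $\psi$ we have $v_j\,\partial_j\psi(\mathbf v)\ge0$ and $\partial_j\psi(\mathbf v)\le\tau'(\|\mathbf v\|_2)$. If $v_2>0$, we also have $\mathbf v\cdot\nabla\psi(\mathbf v)\ge v_2\tau'(v_2)$.

**Claim 3** *$U_+>2U_-$ and $\tau'(U_-)\le1$.*

**Proof:** Use the points $(3\gamma,0)$, $(-\frac12,\frac12)$ and $(0,1)$, with probabilities $2\varepsilon$, $\frac12-\varepsilon$ and $\frac12-\varepsilon$. They have margin at least $\gamma$ with respect to $\mathbf w=(1,2)/\sqrt5$.

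In a typical sample the last two points appear with both labels. The objective then tends to infinity with $\|\mathbf v\|_2$, so it has a minimizer. Since $A$ tolerates $\eta$, some typical sample has a minimizer $\mathbf v$ with error at most $\varepsilon$. This $\mathbf v$ classifies all three points correctly, so $0<v_1<v_2$.

Let $g_1,g_2,g_3$ be the values of the three functions $g$ at the respective margins. The gradient vanishes at $\mathbf v$, so
$$3\gamma g_1-g_2/2=\partial_1\psi\ge0,\qquad g_2/2+g_3=\partial_2\psi\ge0 .$$
By (6), $g_2\le18\varepsilon\gamma\rho$, and then $g_3\ge-9\varepsilon\gamma\rho$. By (7), $(v_2-v_1)/2>U_-$ and $v_2<U_+$. Thus $U_+>2U_-$.

All three margins lie in $(0,v_2]$, and each $g_j$ is at most the frequency of its point. Taking the inner product of the gradient equation with $\mathbf v$ gives $v_2\tau'(v_2)\le\mathbf v\cdot\nabla\psi\le v_2$. Hence $\tau'(U_-)\le\tau'(v_2)\le1$. ∎

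**Claim 4** *With $W=m^2U_+$, we have $a(W)\le1/m+2m\,\tau'(W)$.*

**Proof:** Use the points $(\gamma,-1/m^2)$, $(1,0)$ and $(\gamma,\frac12)$, with probabilities $2\varepsilon$, $1-2\varepsilon-\frac1m$ and $\frac1m$. They have margin at least $\gamma$ with respect to $\mathbf w=(1,0)$.

Consider the event that the sample is typical and the third point appears exactly once, with its correct label. Its probability is at least $\frac1{2e}-0.02>\frac1{10}$. On this event the objective has a minimizer: on any sublevel set, the second point bounds $|v_1|$, and the other two then bound $v_2$ from above and below.

Since $A$ tolerates $\eta$, some sample in this event has a minimizer $\mathbf v$ that classifies the first two points correctly. That is, $v_1>0$ and $v_2<\gamma m^2v_1$. Let $g_1,g_2$ be the values of $g$ for these two points, and let $u=\gamma v_1+v_2/2$ be the margin of the third. The gradient equations are
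$$\gamma g_1+g_2+\frac{\gamma\,a(u)}m=\partial_1\psi\ge0,\qquad\frac{a(u)}{2m}-\frac{g_1}{m^2}=\partial_2\psi.\tag{8}$$

Suppose that $u<0$. Then $v_2<0$, so $\partial_2\psi\le0$. The second equation and (6) give $a(u)\le6\varepsilon/m<1$, which is impossible for $u<0$. Therefore $u\ge0$ and $a(u)\le1$.

The first equation now gives $g_2\ge-3\varepsilon\gamma\rho-\gamma/m\ge-4\varepsilon\gamma\rho$, so $v_1<U_+$ by (7). Since $-2\gamma v_1\le v_2<\gamma m^2v_1$, we get $u\le\|\mathbf v\|_2\le m^2v_1\le W$. The second equation in (8) then yields
$$a(W)\le a(u)\le6\varepsilon/m+2m\,\tau'(W),$$
and $6\varepsilon<1$. ∎

We now combine the two claims. Let $\rho_1<\dots<\rho_k$, with $k\ge2$, come from rates under consideration. Suppose that their values of $\ln(1/\rho)$ exceed $\delta$ and are at least $3\delta$ apart. Then $\rho_k(1+\delta)<1$ and $\rho_{j+1}(1-\delta)\ge\rho_j(1+\delta)$ for each $j<k$. By Claim 3,
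$$U_-(\rho_{j+1})\ge U_+(\rho_j)>2U_-(\rho_j).$$
Writing $U=U_-(\rho_k)$ and $W=m^2U_+(\rho_1)$, we obtain $U\ge2^{k-2}W/m^2$.

We next show that $U\le2^\Lambda W$. This is clear if $U<W$. If $U\ge W$, then
$$a(W)\ge a(U)=\frac{b(U)(1-s(U))}2\ge\frac\delta2\ge\frac3m,$$
so Claim 4 gives $\tau'(W)\ge1/m^2$. Claim 3 gives $\tau'(U)\le1\le m^2\tau'(W)$, and so $U\le2^\Lambda W$ by Definition 1.

It follows that $k\le2+2\log m+\Lambda$. Take a maximal family as above, allowing now $k\le1$. All the relevant values of $\ln(1/\rho)$ are covered by $[0,\delta]$ and $k$ intervals of length $6\delta$. Since $\log m\ge13$, the total length is at most
$$\delta(13+12\log m+6\Lambda)\le2000\,\varepsilon\gamma(\log m+\Lambda).\qquad\blacksquare$$

**Powers of norms.** Let $\tau(t)=\lambda|t|^p$ with $\lambda\ge0$ and $1<p\le2$. Suppose that $A$ tolerates every rate up to $\eta$, using $m\ge100/(\varepsilon\gamma\rho)^2$ examples. Then Theorem 2 gives
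$$m\ge\rho^{-(p-1)/(9000\,\varepsilon\gamma)}.$$
The exponent $2\beta=800(p-1)/(\varepsilon\gamma)$ in Theorem 1 is therefore optimal up to a constant factor.

Smaller samples can be treated by increasing $\varepsilon$ and $\gamma$, which only makes the task easier. In particular, with ridge regularization or none, no proxy tolerates all of $[0,1/4]$ at any sample size between a universal constant and $2^{c/(\varepsilon\gamma)}$, where $c>0$ is universal.

Theorem 2 relies on the regularizer being fixed in advance, as it is in [14]. A nonzero Euclidean solution from Theorem 1 is also a ridge solution, for a coefficient that depends on the data.

Finally, the dependence on the span is correct for every penalty applied to the Euclidean norm.

**Proposition 5** *Let $m\ge(C/(\varepsilon\gamma))^4$ for a suitable universal constant $C$, and let $\psi(\mathbf v)=\tau(\|\mathbf v\|_2)$, where $\tau$ has span greater than $d>0$. Then for some convex misclassification proxy $\phi$, every $(\phi,\psi)$-minimizer tolerates all rates with $\rho\ge\max\{1/2,\ 2^{-\varepsilon\gamma d/3200}\}$.*

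**Proof:** Let $\kappa=\varepsilon\gamma/400$. Take a pair $t<t'$ from Definition 1 with $\log(t'/t)\ge d$, and cut $[t,t']$ into eight pieces of equal logarithmic length. One piece $[t_0,t_1]$ has $0<\tau'(t_1)\le m^{1/4}\tau'(t_0)$.

Use the proxy of Section 2, with its argument and its value rescaled. This lets us assume that the objective is $F_S$, with $t_1=1$, $t_0\le2^{-d/8}$ and $\tau'(1)=\kappa/2$. In particular, a minimizer exists. For the stated rates we have $R\in[t_0,1]$, so
$$\kappa/(2m^{1/4})\le\tau'(R)\le\kappa\rho .$$
With probability at least $1-e^{-4}$ we have $\Delta\le6/\sqrt m\le\tau'(R)/2$. Lemma 1 then applies, and the VC bound from Section 3 completes the proof. ∎

For $\tau(t)=|t|^p$ with $1<p\le2$, Proposition 5 and Theorem 2 together give the threshold $\Theta(\min\{1,\ \varepsilon\gamma\log m/(p-1)\})$ stated in the abstract.

## 5 Conclusion

When the margin is fixed first, the amount of random noise that a convex proxy can tolerate is governed by the span of its regularizer. Two questions remain. Our componentwise regularizer loses a factor of $\sqrt n$ in $\kappa$, and we do not know whether this loss is necessary. We also do not know whether a single $(\phi,\psi)$-minimizer can have a polynomial, dimension-free guarantee for all of $[0,1/2)$ without first flipping some labels.
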